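# The Price of Non-Conflicting Updates in Gramian-Based Jacobian Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobian descent minimizes several objectives by aggregating their gradients into one update, which is often required to conflict with none of them. We determine what this requirement costs on smooth convex problems whose summed objective has bounded sublevel sets. We consider deterministic, stateless aggregators whose weights depend only on the Gramian of the gradients, used with a constant step size. With four or more objectives, every non-conflicting aggregator of this kind either stays away from the Pareto front forever on some problem, or has worst-case distance $\Omega(T^{-1/2})$ to the front throughout its first $T$ iterations. Plain gradient averaging attains $O(1/T)$. The best iterate of UPGrad matches our lower bound, so UPGrad has the optimal rate in this class. We also determine its worst-case rate for every fixed number of objectives, with its standard step size: $\Theta(T^{-2/3})$ for two and $\Theta(T^{-1/2})$ for three or more. The two-objective lower bound holds even with uniformly bounded weights.

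## 1 Introduction

Many multi-objective methods choose an update that, to first order, increases no objective. Examples include MGDA (Fliege and Svaiter, 2000; Désidéri, 2012), dual cone projection (Lopez-Paz and Ranzato, 2017) and Nash-MTL (Navon et al., 2022). Quinton and Rey (2024) describe these methods as *Jacobian descent* (JD) with a *non-conflicting* aggregator.

They also distinguish two goals. Weak Pareto stationarity can hold arbitrarily far from the Pareto front, so approaching the front is a stronger requirement. Their aggregator UPGrad approaches it on smooth convex problems, under assumptions that include bounded weights. They remark that their analysis hints at a rate of $O(1/T)$.

We show that this rate fails for the distance to the front. Moreover, with four or more objectives, no change to the Gramian-based weighting rule can restore it while keeping the updates non-conflicting. Reaching distance $\varepsilon$ takes order $\varepsilon^{-2}$ iterations in the worst case, whereas averaging the gradients takes order $\varepsilon^{-1}$.

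**Contributions.** Our results concern constant step sizes and smooth convex objectives whose sum has bounded sublevel sets. (1) We prove an $\Omega(T^{-1/2})$ lower bound, in dimension six, for every non-conflicting Gramian-based aggregator that approaches the front on all such problems. It requires four objectives, or three if the aggregator is linear under scaling. (2) We prove a matching upper bound for the best iterate of UPGrad, with no assumption on its weights. (3) We show that its best-iterate rate with two objectives is $\Theta(T^{-2/3})$. The hard instances for this last result satisfy every assumption of the convergence theorem of Quinton and Rey.

## 2 Rates of convergence to the Pareto front

Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $a_+=\max(a,0)$ and $[m]=\{1,\dots,m\}$.

### 2.1 Setting

Let $f:\mathbb R^n\to\mathbb R^m$ have Jacobian $\mathcal Jf$, and let $S=\sum_i f_i$. The function $f$ is *$\beta$-smooth* if $\|\mathcal Jf(x)-\mathcal Jf(y)\|_F\le\beta\|x-y\|$ for all $x,y$. In that case $S$ is $\beta\sqrt m$-smooth.

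**Definition 1 (Instance).** A pair $(f,x_1)$ is a *$(\beta,R)$-instance* if $f$ is $\beta$-smooth, each $f_i$ is convex, and $\Omega=\{x:S(x)\le S(x_1)\}$ has diameter at most $R$.

A point $x$ is *Pareto optimal* if $f(y)\le f(x)$ implies $f(y)=f(x)$. The values of such points form the *Pareto front*. We write $\Delta(x)$ for the Euclidean distance from $f(x)$ to the front. Two facts will be useful:

$$\Delta(x)\le S(x)-\min S,\qquad\qquad f(y)\le f(x)-\varepsilon\mathbf 1\ \Longrightarrow\ \Delta(x)\ge\varepsilon. \tag{1}$$

The first holds because minimizing $S$ over $\{y:f(y)\le f(x)\}$ gives a Pareto optimal point. The second holds because every Pareto optimal point is at least as good as $y$ in some objective.

JD with aggregator $\mathcal A$ and step size $\eta$ iterates $x_{t+1}=x_t-\eta\mathcal A(\mathcal Jf(x_t))$. If $\mathcal A$ averages the rows and $\eta=\sqrt m/\beta$, this is gradient descent on $S$. Its classical guarantee and (1) give

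$$\Delta(x_{T+1})\le \frac{\sqrt m\,\beta R^2}{2T}. \tag{2}$$

### 2.2 Properties of aggregators

We use three notions from Quinton and Rey (2024). An aggregator $\mathcal A$ is

- *non-conflicting* if $J\mathcal A(J)\ge0$ for every $J$;
- *linear under scaling* if $c\mapsto\mathcal A(\operatorname{diag}(c)J)$ is linear on positive vectors $c$ for every $J$;
- *Gramian-based* if $\mathcal A(J)=J^\top W(JJ^\top)$ for some function $W$.

The function $W$ is deterministic but otherwise arbitrary. It may be discontinuous, unbounded or negative, and it may treat the objectives differently. It defines an aggregator in every dimension $n$.

The next property is a minimal form of convergence.

**Definition 2 (Consistent).** The pair $(\mathcal A,\eta)$ is *$\beta$-consistent* if $\inf_t\Delta(x_t)=0$ on every $(\beta,R)$-instance, for every $R$.

Consistency limits the length of each update.

**Proposition 1.** *Let $\mathcal A$ be non-conflicting and Gramian-based, and let $(\mathcal A,\eta)$ be $\beta$-consistent. For every $J$, the vector $d=\eta\mathcal A(J)$ satisfies $\beta\|d\|^2\le2\|Jd\|$.*

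*Proof.* See Appendix A.1.

### 2.3 A lower bound for non-conflicting aggregation

**Theorem 1.** *Let $\mathcal A$ be a non-conflicting Gramian-based aggregator for $m$ objectives, and let $(\mathcal A,\eta)$ be $\beta$-consistent. Suppose that $m\ge4$, or that $m=3$ and $\mathcal A$ is linear under scaling. For every $R>0$ and $T\ge1$, there is a $(\beta,R)$-instance with $n\le6$ on which*

$$\Delta(x)\ge10^{-8}\,\frac{\beta R^2}{\sqrt T}\qquad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_T\}.$$

*Proof sketch.* We present gradients whose non-conflicting directions form a cone of width about $\gamma\asymp T^{-1/2}$. By Proposition 1, the updates have length $O(\gamma)$. A compactness argument finds gradient norms for which the aggregator responds in almost the same way at every iteration. We then rotate the cone between iterations, which the Gramian cannot detect.

The iterates oscillate in one coordinate and circle slowly in two others. One objective increases through overshooting, although no update conflicts with its gradient. Each increase enlarges the set of points that dominate the iterate, so a gap of order $\gamma$ persists. The objectives change by only $O(\gamma^2)$ per iteration, so this can last for order $\gamma^{-2}$ iterations. Appendix A.2 gives the construction.

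The constant is universal. Hence the bound also applies to consistent methods tuned to $T$ and $R$, and to any selection or averaging of their iterates.

### 2.4 The exact rate of UPGrad

Let $g_1,\dots,g_m$ be the rows of $J$, and let $\pi_J$ be the projection onto the dual cone $\{d:Jd\ge0\}$. UPGrad returns $\frac1m\sum_i\pi_J(g_i)$. Quinton and Rey show that it has the three properties listed in Section 2.2, and that its weights satisfy $w\ge\frac1m\mathbf 1$. We use their step size $\eta=1/(\beta\sqrt m)$.

**Theorem 2.** *On every $(\beta,R)$-instance, UPGrad with this step size satisfies $\sum_{t\ge1}\Delta(x_t)^2\le m^2\beta^2R^4$. In particular, it is $\beta$-consistent, and*

$$\min_{t\in[T]}\Delta(x_t)\le \frac{m\beta R^2}{\sqrt T}.$$

*Proof.* See Appendix A.3.

For fixed $m\ge3$, Theorems 1 and 2 match up to a constant. Two objectives behave differently.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $m=2$ and every $T\ge1$, UPGrad with $\eta=1/(\beta\sqrt2)$ satisfies*

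$$c\,\frac{\beta R^2}{T^{2/3}}\ \le\ \sup_{(\beta,R)\text{-instances}}\ \min_{t\in[T]}\Delta(x_t)\ \le\ C\,\frac{\beta R^2}{T^{2/3}}.$$

*The lower bound holds on instances with $n=4$, a compact Pareto front, and weights bounded by an absolute constant at all iterations.*

*Proof sketch.* A bounded convex curve can be approximated to accuracy $\varepsilon$ by $O(\varepsilon^{-1/2})$ segments. Remaining at distance $\varepsilon$ from the front is possible for only $O(\varepsilon^{-1})$ iterations per segment, on average. Conversely, we construct a Pareto set that winds once for every order $\sqrt\varepsilon$ of length along the front, and the iterates lag behind it. Both arguments give $T\asymp\varepsilon^{-3/2}$. See Appendix A.4.

With two objectives, PCGrad (Yu et al., 2020) is twice UPGrad, so Theorem 3 also covers PCGrad with half the step size.

## 3 Existing guarantees

The closest work is Quinton and Rey (2024). They prove convergence of UPGrad to the front when the weights $w_t$ are bounded, the front is compact, and every value of $f$ lies above a point of the front. They also bound $\frac1T\sum_t w_t^\top(f(x_t)-f(x^*))$ by $O(1/T)$, where $f(x^*)$ is the limit. Theorem 3 does not contradict that inequality. The limit need not dominate the iterates, so the summands need not control $\Delta(x_t)$.

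Fliege et al. (2019) and Tanabe et al. (2020) give $O(1/T)$ convex rates for scalarized gaps and merit functions. Hu et al. (2026) extend the scalarized guarantee to convex combinations of gradients that decrease all objectives. These quantities can vanish at weakly Pareto optimal points far from the front.

Sampaio (2025) proves lower bounds for Pareto stationarity by embedding hard single-objective problems. By (2), the obstruction in Theorem 1 is of a different kind, since gradient descent solves our instances at rate $O(1/T)$.

Our proofs use several known techniques. Prescribing the sublevel sets of a convex function is central to the counterexamples of Bolte and Pauwels (2022). Guzmán and Nemirovski (2015) obtain lower bounds by smoothing maxima of affine functions. The upper bound of Theorem 3 combines the moving comparator argument of Zinkevich (2003) with polygonal approximation of convex curves (Rote, 1992).

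**Table 1.** Worst-case distance to the front for the best of $T$ iterates, with $m$ fixed.

| Aggregator | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| Mean | $O(T^{-1})$ | $O(T^{-1})$ | $O(T^{-1})$ |
| UPGrad | $\Theta(T^{-2/3})$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
| Best consistent, non-conflicting, Gramian-based | $O(T^{-2/3})$ | $O(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
| Best of these that is linear under scaling | $O(T^{-2/3})$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |

## 4 Conclusion

With four or more objectives, non-conflicting Gramian-based JD needs quadratically more iterations than averaging to approach the Pareto front in the worst case. Among consistent methods of this kind, UPGrad already has the best possible exponent.

**Limitations and future directions.** Theorem 1 does not cover memory, randomization, varying step sizes, access to objective values, or aggregators that are not Gramian-based. Our hard instances depend on $T$, and those of Theorem 1 have very unbalanced gradient norms. We leave open the optimal dependence on $m$, and whether the three upper bounds in the last two rows of Table 1 are tight.

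## A Proofs

### A.1 Proposition 1

Suppose that $2\|Jd\|<\beta\|d\|^2$. Then $d\ne0$, and $Jd\ne0$ because $d$ lies in the row span of $J$. Write $x=x^\perp+z\,d/\|d\|$ with $x^\perp\perp d$, and define

$$f_j(x)=\langle g_j,x^\perp\rangle+\frac{\beta}{2\sqrt m}\|x^\perp\|^2+\frac{\langle g_j,d\rangle}{\|d\|^2}z^2 .$$

Each $f_j$ is convex because $Jd\ge0$, and $S$ is strongly convex. The function $f$ is $\beta$-smooth, since

$$\|\mathcal Jf(x)-\mathcal Jf(x')\|_F^2=\beta^2\|x^\perp-x'^\perp\|^2+\frac{4\|Jd\|^2}{\|d\|^4}(z-z')^2 .$$

The Jacobian at $d/2$ is $J$. At $-d/2$, its rows are reflected across $d^\perp$. The Gramian is unchanged, so the aggregation is reflected too. Starting from $d/2$, JD therefore alternates between $\pm d/2$, where $f$ takes the same value.

Every Pareto optimal point has $z=0$. On this hyperplane, each $f_j$ is a constant plus a positive multiple of the squared distance to some center. The Pareto set is thus the convex hull of these centers, and the front is compact. It does not contain $f(d/2)$, which is dominated by $f(0)$. Hence $\inf_t\Delta(x_t)>0$, contradicting consistency. $\square$

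### A.2 Theorem 1

If $m>4$, set all but four objectives to zero. This induces a consistent, non-conflicting, Gramian-based aggregator for four objectives, so we may assume $m\in\{3,4\}$.

We may also assume $\beta=4$, $R=40$ and $\eta=1$. Indeed, write $f(x)=a\tilde f(x/b)$ with $b=R/40$ and $a=\beta b^2/4$. The iterates $x_t/b$ are those of JD on $\tilde f$ with unit step size and weights $(\eta a/b^2)W(a^2G/b^2)$, where $G$ is the Gramian for $\tilde f$. This change preserves all the assumptions, as does any relabeling of the objectives.

#### A thin dual cone

For $0<\alpha<1/(m-1)$, take a basis $g_1,\dots,g_m$ of $\mathbb R^m$ made of unit vectors with pairwise inner products $-\alpha$. Let $E=\operatorname{span}(g_1,\dots,g_{m-1})$. For a unit normal $\nu$ to $E$, taking inner products gives

$$g_m=-\rho\sum_{j<m}g_j+\gamma\nu,\qquad \rho=\frac{\alpha}{1-(m-2)\alpha},\qquad \gamma^2=(1-\rho)\frac{1+(m-1)\rho}{1+(m-2)\rho}.$$

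By continuity, we can choose $\alpha$ so that $\gamma=1/(40\sqrt T)$. Then $3/4\le1-\gamma^2\le\rho\le1$.

For $d\in\mathbb R^m$, write $r_j=\langle g_j,d\rangle$, $\sigma=\langle\nu,d\rangle$ and $D=\rho\sum_{j<m}r_j$. Then

$$\gamma\sigma=D+r_m. \tag{3}$$

Let $J_0$ have rows $g_j$. For $\delta\in(0,1]^m$, let $d(\delta)=\mathcal A(\operatorname{diag}(\delta)J_0)$. For $d=d(\delta)$, all $r_j$ are nonnegative, so (3) gives

$$\|\operatorname{diag}(\delta)J_0d\|\le\sum_jr_j\le\tfrac43\gamma\|d\|.$$

Proposition 1 therefore yields $\|d(\delta)\|\le\gamma$.

**Lemma 1.** *After relabeling the objectives, there is $d\in\mathbb R^m$ with*

$$\|d\|\le\gamma,\qquad r_j\ge0\ \ (j\in[m]),\qquad r_2\le r_1,\qquad r_m\le2\sum_{j<m}r_j, \tag{4}$$

*and with the following property. For every $\zeta\in(0,1)$, there are $\delta_1,\dots,\delta_{m-1}\in(0,1]$ with $\delta_1=\delta_2=1$, and scales $s_1,\dots,s_{T+1}\in(0,\zeta]$ with $s_t\le\zeta s_{t+1}$, such that*

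$$\|d(\delta_1,\dots,\delta_{m-1},s_t)-d\|\le\zeta\qquad\text{for all }t\in[T+1].$$

*Proof.* Let $m=4$ and $d_{ik}=d(1,1,2^{-i},2^{-k})$. These vectors are bounded. Diagonal extraction gives a subsequence of indices $i$ along which $d_{ik}\to d_k$ for every $k$. Take a subsequence of indices $k$ along which $d_k\to d$. The first two conditions of (4) pass to the limit.

Given $\zeta$, choose $T+1$ indices $k$ with $\|d_k-d\|\le\zeta/2$. Then choose $T+1$ indices $i$ with $\|d_{ik}-d_k\|\le\zeta/2$ for all the chosen $k$. In both families, take the indices and their gaps to be at least $\log_2(1/\zeta)$. If $r_4\le r_3$, fix one $i$ and use the values $2^{-k}$ as scales. Otherwise, fix one $k$, use the values $2^{-i}$, and exchange objectives 3 and 4.

Now let $m=3$. Linearity gives $d(\delta)=\sum_i\delta_ib_i$, and taking limits shows that $\langle g_j,b_i\rangle\ge0$ for all $i,j$. Relabel so that the largest of these nine numbers has $i,j\in\{1,2\}$. Then $d=b_1+b_2=\lim_{s\to0}d(1,1,s)$ satisfies $r_3\le2(r_1+r_2)$, and any sufficiently small, separated scales work.

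In both cases, exchange objectives 1 and 2 if necessary. $\square$

Assume for now that $d\ne0$. We treat $d=0$ when following the iterates. Some $r_j$ is positive, so (3) and (4) give

$$0<D\le\gamma\sigma\le4D,\qquad 0<\sigma\le\gamma,\qquad (T+1)D\le\tfrac1{800}. \tag{5}$$

Choose $\vartheta\in[0,1]$ with $r_2=\vartheta r_1$. Set $\kappa=\gamma/32$ and $\zeta=D/(1000T)$, and take $\delta_j$ and $s_t$ from Lemma 1.

#### The reference trajectory

We work on $E\times\mathbb R^3$, of dimension $m+2$. A point $(u,p)$ is described by the coordinates $(v,p)$, where $v_j=\langle g_j,u\rangle$ for $j<m$. The Gramian of $g_1,\dots,g_{m-1}$ has eigenvalues $1+\alpha$ and $1-(m-2)\alpha$, so

$$\tfrac13\|u\|^2\le\|v\|^2\le\tfrac32\|u\|^2. \tag{6}$$

JD runs in the variables $(u,p)$. Balls and Moreau envelopes below are taken in the coordinates $(v,p)$.

For $t\in[T+1]$, define the unit vectors

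$$c_t=(\cos\sigma t,\sin\sigma t),\qquad \nu_t=\Big(\tfrac14c_t,\ (-1)^t\tfrac{\sqrt{15}}4\Big).$$

The reference trajectory $\bar x_t=(\bar v_t,\bar p_t)$ is

$$\bar v_t=-t(r_1,\dots,r_{m-1}),\qquad \bar p_t=\Big(\bar y_t,\ (-1)^t\tfrac{\sqrt{15}}8\sigma\Big),\qquad \bar y_t=-\frac\sigma4\sum_{k=1}^{t-1}c_k.$$

Thus $\bar p_{t+1}=\bar p_t-\sigma\nu_t$. Summing the geometric series gives $\|\bar y_t\|\le\sigma/(4\sin(\sigma/2))\le3/4$. Both $\bar p_t$ and the point $p_t^*=(\bar y_t-c_t/4,\,0)$ therefore have norm at most one.

For $k\ge t$, we have

$$\langle\nu_k,\bar p_t-\bar p_k\rangle\le\frac{(k-t)\sigma}{16},\qquad \langle\nu_k,p_t^*-\bar p_k\rangle\le\frac{(k-t)\sigma}8-\frac1{16}. \tag{7}$$

Indeed, the last coordinate contributes a nonpositive amount to each inner product. For the other coordinates, use $\|\bar y_t-\bar y_k\|\le(k-t)\sigma/4$ and $\langle c_k,c_t\rangle\ge1-(k-t)\sigma$.

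#### The objectives

Define

$$L(v)=-\rho\sum_{j<m}v_j,\qquad \Lambda(v)=L(v)+\max\{\rho(v_2-\vartheta v_1),-\kappa\},$$

$$a_t(v,p)=L(v)-tD+\gamma\langle\nu_t,p-\bar p_t\rangle .$$

The functions $\Lambda$ and $a_t$ are convex and 3-Lipschitz. We have $L\le\Lambda+\kappa$ and $L(\bar v_t)=\Lambda(\bar v_t)=tD$. The function $\Lambda$ is nonincreasing in each coordinate, and it does not depend on $v_2$ in the region $v_2-\vartheta v_1>-\kappa$.

Next define the convex, $3\zeta$-Lipschitz functions

$$\Phi(v)=\max\Big\{0,\ \max_{t\in[T+1]}s_t\big[\Lambda(v)-tD+\tfrac D8\big]\Big\},$$

$$h(v,p)=\max\Big\{\Phi(v),\ \max_{t\in[T]}s_t\big[a_t(v,p)+\tfrac D4\big]\Big\}.$$

The affine pieces will determine the iterates, while $\Phi$ will determine the front.

**Lemma 2.** *For $t\in[T]$, we have $h=s_t[a_t+D/4]$ on the ball of radius $D/100$ around $\bar x_t$.*

*Proof.* On this ball, every bracket is within $0.03D$ of its value at the center. The stated piece is therefore at least $0.22Ds_t$, and the piece of $\Phi$ with index $t$ is at most $0.155Ds_t$.

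For $k>t$, (5) and (7) give $a_k(\bar x_t)\le-\frac34(k-t)D$. Both brackets with index $k$ are thus negative on the ball. For $k<t$, both brackets are at most $(T+1)D+2\gamma\le1$, so these pieces are at most $\zeta s_t<0.22Ds_t$. $\square$

**Lemma 3.** *For every $v$, there is $p$ with $\|p\|\le1$ and $h(v,p)=\Phi(v)$.*

*Proof.* Let $\tau$ be the largest index in $[T+1]$ with $\tau D\le\Lambda(v)$, or $\tau=1$ if there is none. Take $p=p^*_\tau$.

If $\tau\le t\le T$, then $\Lambda(v)<(\tau+1)D$. By (5) and (7),

$$a_t(v,p)+\frac D4\le\frac54D+\kappa-\frac{\gamma}{16}-\frac{(t-\tau)D}2\le\frac54\gamma^2-\frac\gamma{32}\le0 .$$

If $t<\tau$, then $\Lambda(v)\ge\tau D$, and

$$s_t\big[a_t(v,p)+\tfrac D4\big]\le\zeta s_\tau\big[\Lambda(v)-\tau D+1\big]\le s_\tau\big[\Lambda(v)-\tau D+\tfrac D8\big]\le\Phi(v).\qquad\square$$

For a convex function $\varphi$, let $\tilde\varphi(x)=\min_{x'}\{\varphi(x')+\frac12\|x-x'\|^2\}$ be its Moreau envelope. It is convex and 1-smooth. The minimizer is characterized by $x-x'\in\partial\varphi(x')$, and $\nabla\tilde\varphi(x)=x-x'$. For $h$ and $\Phi$, we therefore have $\|x-x'\|\le3\zeta$.

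The instance is

$$f_j=\delta_jv_j+\tfrac12(|v_j|-1)_+^2\quad(j<m),\qquad f_m=\tilde h(v,p)+\tfrac12(\|p\|-2)_+^2,\qquad x_1=\bar x_1 .$$

These functions are convex. In the coordinates $(v,p)$, the first $m-1$ are 1-smooth and the last is 2-smooth. By (6), $f$ is $\frac32\sqrt7$-smooth in $(u,p)$, hence 4-smooth.

We have $S(x_1)\le1$, $\tilde h\ge0$, and $f_j\ge-|v_j|+\frac12(|v_j|-1)_+^2\ge-\frac32$ for $j<m$. On $\Omega$, these inequalities give $|v_j|\le6$ and $\|p\|\le6$. By (6), $\|(u,p)\|^2\le360$ there, so $(f,x_1)$ is a $(4,40)$-instance.

**Lemma 4.** *At every Pareto optimal point with $|f_1|<1$ and $|f_2|<1$, we have $f_2-\vartheta f_1\le-\kappa/2$.*

*Proof.* Since $h\ge\Phi$, we have $f_m(v,p)\ge\tilde\Phi(v)$. Let $v'$ be the minimizer defining $\tilde\Phi(v)$. Applying Lemma 3 to $v'$ gives a point $p$ attaining equality, so $\min_pf_m(v,p)=\tilde\Phi(v)$. Consequently, at a Pareto optimal point, no change of a single $v_j$ can decrease $f_j$ without increasing $\tilde\Phi$.

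The function $\tilde\Phi$ is nonincreasing in each coordinate. For $j\in\{1,2\}$, the function $f_j$ strictly decreases up to $v_j=-2$ and strictly increases afterwards. Pareto optimality thus forces $v_j\ge-2$, and $|f_j|<1$ then gives $v_j=f_j$.

Suppose that $v_2-\vartheta v_1>-\kappa/2$. Then $v_2'-\vartheta v_1'>-\kappa/2-6\zeta>-\kappa$. For small $s>0$, this implies $\Phi(v'-se_2)=\Phi(v')$, and hence $\tilde\Phi(v-se_2)\le\tilde\Phi(v)$. This change decreases $f_2$, a contradiction. $\square$

#### The iterates

Let $t\in[T]$, and let $x$ be within $D/200$ of $\bar x_t$. By Lemma 2 and $3\zeta<D/200$, we have $\nabla\tilde h(x)=s_t\nabla a_t$. The quadratic terms in the objectives vanish near $x$.

Define the isometry $Q_t:\mathbb R^m\to E\times\mathbb R^3$ by $Q_t(e+b\nu)=(e,b\nu_t)$ for $e\in E$. The gradients at $x$ with respect to $(u,p)$ are exactly

$$\delta_1Q_tg_1,\ \dots,\ \delta_{m-1}Q_tg_{m-1},\ s_tQ_tg_m .$$

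Since $\mathcal A$ is Gramian-based, their aggregation is $Q_t\,d(\delta_1,\dots,\delta_{m-1},s_t)$. The reference trajectory moves by $-Q_td$. By Lemma 1 and (6), the two steps differ by at most $2\zeta$ in the coordinates $(v,p)$. By induction, $x_t$ is within $2T\zeta=D/500$ of $\bar x_t$ for every $t\in[T]$.

If Lemma 1 gives $d=0$, build the reference trajectory from any nonzero vector satisfying (4), such as a short one with equal positive $r_j$. Define $\zeta$ from this vector, and use the scales that Lemma 1 provides for $d=0$. Every step taken within $D/200$ of $\bar x_1$ then has length at most $2\zeta$. The first $T$ iterates thus stay within $D/500$ of $\bar x_1$.

In both cases, every $x\in\operatorname{conv}\{x_1,\dots,x_T\}$ satisfies

$$|f_1(x)|,|f_2(x)|\le\tfrac12,\qquad f_2(x)-\vartheta f_1(x)\ge-\frac D{250}\ge-\frac\kappa8 .$$

Lemma 4 now gives

$$\Delta(x)\ge\min\Big\{\frac12,\ \frac{3\kappa}{8\sqrt2}\Big\}\ge\frac\kappa4=\frac1{5120\sqrt T}.$$

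Since $\beta R^2=6400$, the theorem follows. $\square$

### A.3 Theorem 2

Write $S_t=S(x_t)$ and $J_t=\mathcal Jf(x_t)$. Let $g_i$ be the rows of $J_t$, let $p_i=\pi_{J_t}(g_i)$, and let $d_t=\frac1m\sum_ip_i$. Projection onto a closed convex cone gives $\langle g_i,p_i\rangle=\|p_i\|^2$, and $\langle g_i,e\rangle\le\langle p_i,e\rangle$ for every $e$ in the cone. As in Quinton and Rey (2024),

$$\|d_t\|^2\le\frac1m\sum_i\|p_i\|^2\le\frac1m\sum_{i,j}\langle g_j,p_i\rangle=\mathbf 1^\top J_td_t .$$

Since $S$ is $1/\eta$-smooth,

$$S_t-S_{t+1}\ge\frac\eta2\mathbf 1^\top J_td_t\ge\frac\eta2\|d_t\|^2. \tag{8}$$

In particular, all iterates lie in $\Omega$.

Take a Pareto optimal $y$ with $f(y)\le f(x_t)$. Convexity gives $0\le f_i(x_t)-f_i(y)\le\langle g_i,x_t-y\rangle$ for every $i$. Thus $x_t-y$ lies in the dual cone, and $f_i(x_t)-f_i(y)\le R\|p_i\|$. Therefore

$$\Delta(x_t)^2\le mR^2\,\mathbf 1^\top J_td_t\le\frac{2mR^2}\eta(S_t-S_{t+1}). \tag{9}$$

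Summing over $t$ and using $S_1-\min S\le R^2/(2\eta)$ proves the theorem. $\square$

### A.4 Theorem 3

#### Upper bound

Rescale so that $\beta=R=1$. Then $S_1-\min S\le1$. Let $\varepsilon=\min_{t\in[T]}\Delta(x_t)\le1$, which we may assume positive. We show that $T=O(\varepsilon^{-3/2})$.

**The front.** For $\xi\in\mathbb R$, let

$$V(\xi)=\min_x\max\{2f_1(x)-\xi,\ 2f_2(x)+\xi\},\qquad P(\xi)=\tfrac12\big(V(\xi)+\xi,\ V(\xi)-\xi\big).$$

The maximum is at least $S(x)$, so a minimizer $Z(\xi)$ exists, and $f(Z(\xi))\le P(\xi)$. The function $V$ is convex, 1-Lipschitz and bounded below. Every $x$ satisfies $f(x)=P(\xi)+h\mathbf 1$, where $\xi=f_1(x)-f_2(x)$ and $h=(S(x)-V(\xi))/2$. By the definition of $V$ and (1), $0\le h\le\Delta(x)$. We write $\xi_t,h_t$ for these quantities at $x_t$.

The function $P_1$ is convex and nondecreasing, so it is constant up to some $a\in[-\infty,\infty)$ and strictly increasing afterwards. Similarly, $P_2$ is strictly decreasing up to some $b\in(-\infty,\infty]$ and constant afterwards. We have $a\le b$ because $P_1-P_2=\xi$. It follows that the front is $P(\Xi)$, where $\Xi=[a,b]\cap\mathbb R$.

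**Phases.** The first-order Taylor remainders of $f_1$ and $f_2$ along a step are nonnegative and sum to at most $\eta\|d_t\|^2/2$. By (8) and (9),

$$|\xi_{t+1}-\xi_t|\le3(S_t-S_{t+1}),\qquad \Delta(x_t)^2\le6(S_t-S_{t+1}). \tag{10}$$

Let phase $j\ge0$ consist of the times $t\in[T]$ with $j\sqrt\varepsilon\le S_1-S_t<(j+1)\sqrt\varepsilon$. There are $O(\varepsilon^{-1/2})$ nonempty phases. By (10), each has length $O(\varepsilon^{-3/2})$. A phase with $\Delta(x_t)>\sqrt\varepsilon$ throughout has length $O(\varepsilon^{-1/2})$, so these phases contribute $O(\varepsilon^{-1})$ in total.

In each other phase $j$, choose $t_j$ with $\Delta(x_{t_j})\le\sqrt\varepsilon$, and let $I_j=[\xi_{t_j}-3\sqrt\varepsilon,\ \xi_{t_j}+3\sqrt\varepsilon]$. This interval contains every $\xi_t$ of the phase, and it meets $\Xi$. Since $0\le h_{t_j}\le\sqrt\varepsilon$,

$$-6\sqrt\varepsilon\le V(\xi)-(S_1-j\sqrt\varepsilon)\le3\sqrt\varepsilon\qquad\text{for all }\xi\in I_j.$$

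Each real number therefore lies in at most ten of these intervals.

Discard the phases with $j<3$ and those whose interval contains an endpoint of $\Xi$. There are at most 23, so they contribute $O(\varepsilon^{-3/2})$. For the remaining phases, $I_j\subseteq\Xi$ and $Z(I_j)\subseteq\Omega$.

**A moving comparator.** Let $\theta_j$ be the increase in the slope of $V$ over the interior of $I_j$. The bounded overlap gives $\sum_j\theta_j\le20$. Divide $I_j$ into $N_j=1+\lceil6\theta_j/\sqrt\varepsilon\rceil$ equal pieces. The linear interpolant of $V$ on this grid exceeds $V$ by at most $6\sqrt\varepsilon\,\theta_j/N_j\le\varepsilon$.

Let $Y$ be the linear interpolant of $Z$ on the same grid, and let $y_t=Y(\xi_t)\in\Omega$. Convexity gives $f(y_t)\le P(\xi_t)+\frac\varepsilon2\mathbf 1$. Since $P(\xi_t)$ is on the front, $h_t\ge\varepsilon/\sqrt2$. Hence $f(x_t)-f(y_t)\ge\frac\varepsilon5\mathbf 1$. Using $w_t\ge\frac12\mathbf 1$ and convexity,

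$$\frac\varepsilon5\le\langle d_t,x_t-y_t\rangle=\frac{\|x_t-y_t\|^2-\|x_{t+1}-y_t\|^2}{2\eta}+\frac\eta2\|d_t\|^2 .$$

The map $Y$ is $N_j/(6\sqrt\varepsilon)$-Lipschitz. By (10), the total length of the path $(y_t)$ within the phase is at most $N_j/2$. As $\Omega$ has diameter at most one, summing the right-hand side over the phase and using (8) gives at most $(1+N_j)/(2\eta)+1$. The phase therefore has length $O(N_j/\varepsilon)$. Since $\sum_jN_j=O(\varepsilon^{-1/2})$, we conclude that $T=O(\varepsilon^{-3/2})$. $\square$

#### Lower bound

By rescaling, it suffices to take $\beta=4$ and $R=8$. Let $k=\eta/2=1/(8\sqrt2)$, and let $\lambda>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ below depend on neither $\lambda$ nor $T$. We may assume $T\ge1/\lambda$, since an instance for a longer horizon also serves for a shorter one. Set

$$\gamma^2=\lambda/T,\qquad \varepsilon=(\lambda^2/T)^{2/3}.$$

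Then $\gamma\le\lambda$, $\varepsilon\le\lambda^2$ and $\varepsilon^{3/2}=\lambda\gamma^2$.

**The instance.** Write $x=(u,p)$ with $u\in\mathbb R$ and $p=(y,z)\in\mathbb R^2\times\mathbb R$. Define

$$\psi(\theta,y)=\frac{\theta^2+\|y\|^2}2+\frac{\cos\theta\,\sin y^{(1)}+\sin\theta\,\sin y^{(2)}}4,\qquad \Psi(u,y)=\varepsilon\,\psi(u/\sqrt\varepsilon,\,y).$$

Each trigonometric product has a Hessian of operator norm at most one, so $\frac12I\preceq\nabla^2\psi\preceq\frac32I$. Let $H(0)=0$, and let $H'(z)$ be $z/\lambda$ clipped to $[-\gamma,\gamma]$. Take $x_1=(0,0,k\gamma/2)$ and

$$f_1=-u+\tfrac12(u-5)_+^2,\qquad f_2=\lambda\big(u+\Psi(u,y)+H(z)\big)+\tfrac12(u-1)_+^2+\tfrac12(\|p\|-1)_+^2 .$$

These functions are convex, and they are 1-smooth and 3-smooth respectively. Thus $f$ is 4-smooth. Since $\Psi\ge-\varepsilon/2$ and $S(x_1)\le\lambda^3$, every point of $\Omega$ satisfies

$$-(1-\lambda)u+\tfrac12(u-1)_+^2+\tfrac12(\|p\|-1)_+^2\le2\lambda^3 .$$

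This gives $-\lambda\le u\le4$ and $\|p\|\le3$, so $\Omega$ has diameter at most 8.

The function $u\mapsto\min_pf_2(u,p)$ is strongly convex, and $f_1$ is convex in $u$ with a unique minimizer. The front is the continuous image of the closed interval between their two minimizers, so it is compact.

On $\Omega$, we have $g_1=\nabla f_1=(-1,0)$, while $g_2=\nabla f_2$ has first coordinate at least $\lambda/2$ and norm $O(1)$. The two gradients conflict, so UPGrad projects each onto the orthogonal complement of the other. Its weights are

$$w_i=\frac12\Big(1+\frac{|\langle g_1,g_2\rangle|}{\|g_i\|^2}\Big)=O(1/\lambda).$$

We also use this formula when the gradients are collinear, in which case the weights are not unique but the update is. By (8), the bound holds at every iteration.

**The iterates.** Let $\theta_t=u_t/\sqrt\varepsilon$, $c_t=(\cos\theta_t,\sin\theta_t)$ and $\omega_t=(-1)^{t-1}z_t/(k\gamma)$. We prove by induction that, for $t\in[T]$,

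$$0\le u_t\le\lambda,\qquad \|y_t\|\le\sqrt\lambda,\qquad \tfrac14\le\omega_t\le1. \tag{11}$$

This holds at $t=1$. Whenever (11) holds, $\nabla f_2(x_t)=\lambda(A_t,q_t)$, with

$$A_t=1+\partial_u\Psi=1+O(\lambda),\qquad q_t=\Big(\varepsilon\big(y_t+\tfrac14c_t+O(\lambda)\big),\ (-1)^{t-1}\gamma\Big).$$

As $\varepsilon^2\le\lambda^2\gamma^2$, we have $\|q_t\|^2=\gamma^2(1+O(\lambda))$. Computing the two projections gives

$$u_{t+1}-u_t=\frac{k\|q_t\|^2}{A_t^2+\|q_t\|^2},\qquad p_{t+1}-p_t=-kb_tq_t,\qquad b_t=\lambda+\frac{A_t}{A_t^2+\|q_t\|^2}.$$

In particular, $b_t=\lambda+1/A_t+O(\gamma^2)=1+O(\lambda)$. Assume that (11) holds up to some time $t<T$. We check its three conditions at time $t+1$.

First, each increment of $u$ equals $k\gamma^2(1+O(\lambda))$. Hence $0\le u_{t+1}\le k\lambda(1+O(\lambda))\le\lambda$.

Second, each increment of $\theta$ equals $(k\varepsilon/\lambda)(1+O(\lambda))$. Define $\hat y_s=y_s+\frac\lambda4(\sin\theta_s,-\cos\theta_s)$. For $s\le t$, Taylor's formula and $\varepsilon\le\lambda^2$ give

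$$\hat y_{s+1}-\hat y_s=-k\varepsilon\big(y_s+\tfrac14c_s\big)+\tfrac14k\varepsilon c_s+O(\lambda\varepsilon)=-k\varepsilon\hat y_s+O(\lambda\varepsilon).$$

Since $\|\hat y_1\|=\lambda/4$, summing this contracting recursion yields $\|\hat y_{t+1}\|=O(\lambda)$. Thus $\|y_{t+1}\|=O(\lambda)\le\sqrt\lambda$.

Third, $\omega_{s+1}=b_s-\omega_s$ for $s\le t$. For $2\le s\le t$, the Hessian bound on $\psi$ gives

$$|A_s-A_{s-1}|=O\big(|u_s-u_{s-1}|+\sqrt\varepsilon\,\|y_s-y_{s-1}\|\big)=O(\gamma^2).$$

Hence $\omega_{s+1}-\omega_{s-1}=b_s-b_{s-1}=O(\gamma^2)$. We have $\omega_1=\frac12$, $\omega_2=\frac12+O(\lambda)$ and $T\gamma^2=\lambda$, so $\omega_{t+1}=\frac12+O(\lambda)$. This completes the induction.

**The distance to the front.** The function $\psi(\theta_t,\cdot)$ is convex and $\frac32$-smooth, with gradient $c_t/4$ at the origin. Therefore

$$\psi(\theta_t,y_t)\ge\psi(\theta_t,0)-\frac{\sqrt\lambda}4,\qquad \psi(\theta_t,-c_t/6)\le\psi(\theta_t,0)-\frac1{48}.$$

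Replacing $y_t$ by $-c_t/6$ thus lowers $f_2$ by at least $\lambda\varepsilon/50$ and leaves $f_1$ unchanged. Then increasing $u$ by $\varepsilon/200$ lowers $f_1$ by $\varepsilon/200$ and raises $f_2$ by at most $\lambda\varepsilon/100$. Both objectives have decreased by at least $\lambda\varepsilon/100$. By (1), for every $t\in[T]$,

$$\Delta(x_t)\ge\frac{\lambda\varepsilon}{100}=\frac{\lambda^{7/3}}{100}\,T^{-2/3}.\qquad\square$$
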